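# Lock-Out at Every Positive Reliance: Long-Run Feedback of a Fitted Latent Space Summary

Claude

*Autonomous unpublished manuscript*

**Abstract.** AgentCue (Zhu et al., 2026) fits a latent space model to the collaboration and participation records of a multi-agent system and returns the fit to the workers, who follow it with a reliance $\omega$. The existing analysis of this loop replaces the fitted participation shares by the observed ones, and finds a stable division of labor for $\omega<1$. We keep the fit in the loop and show that the critical reliance drops from one to zero. For every $\omega\in(0,1)$, in a correctly specified model with randomly placed workers in $d\ge2$ latent dimensions, there is a positive probability that all but $d+1$ workers abandon a task type forever. The workers who keep the task type are among those least suited to it. When most workers perform a task type at a small baseline rate $\rho$, we find a sharp threshold of order $\sqrt\rho$ for the reliance. Across this threshold, the large-sample probability of abandonment jumps from zero to one. The cause is that both networks share the latent positions. If the positions are estimated from the collaboration network alone, no task type is abandoned for any $\omega<1$.

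## 1 Introduction

A decentralized multi-agent system has no orchestrator, so each agent, or worker, picks its own tasks. In a large system, no worker can read the whole record of past work. AgentCue (Zhu et al., 2026) compresses that record into a latent space model for two count networks, one for collaboration between workers and one for participation of workers in task types. The model is refitted at regular checkpoints, and the workers consult the fit when they choose their next tasks.

Each fit therefore shapes the data for the next one. Section 3.4 of Zhu et al. (2026) models the effect by a choice rule in which the fitted share of a task type enters with a power $\omega$, the reliance. That section then sets the fitted shares equal to the observed shares, which turns each worker into a separate nonlinear urn. The urn has a stable interior fixed point for $\omega<1$ and can lock in for $\omega>1$.

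We ask whether the threshold $\omega=1$ survives when the latent space model is actually fitted. We say that a worker is *locked out* of a task type if the worker performs it only finitely often. An urn with $\omega<1$ has no lock-out, because a small share $p$ yields a choice probability of order $p^\omega\gg p$.

The fitted model loses this protection, and one latent dimension shows why. Place the workers on a line, with suitability for a task type increasing to the right. Suppose that, by chance, almost all work of this type has come from the two leftmost workers. The fit then needs a decreasing profile. The second worker performs the task type more often than the first, so the fit also swaps these two workers. The collaboration network pulls them back toward their true order. As the gap between them closes, the fitted slope must grow to keep their fitted shares apart. The fitted shares of all other workers become smaller than every power of their total observed share, and no positive $\omega$ compensates for that.

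We make three contributions. (i) We prove that lock-out has positive probability for every $\omega\in(0,1)$. The result holds for the ridge-penalized joint objective of AgentCue, in a correctly specified model, for typical positions and for preferences of any fixed strength. (ii) For a rarely performed task type, we find the sharp critical reliance above which lock-out is the typical outcome. (iii) We prove that a two-stage fit removes lock-out for all $\omega<1$ and, under correct specification, converges almost surely. Supplementary A contains the proofs.

## 2 Background and Related Work

**Reinforced Urns.** Hill, Lane and Sudderth (1980) show that an urn converges with positive probability to a stable fixed point that it can reach, and our probabilistic argument follows that pattern. By Rubin's construction (Davis, 1990), an urn with positive initial counts and weights equal to the counts raised to a power $\omega\le1$ draws every color infinitely often. Laruelle and Pagès (2019) treat concave and convex drawing rules. For weakly reinforced urns on networks, Couzinié and Hirsch (2021) and Qin (2026) give conditions for convergence to an equilibrium with no vanishing coordinate. Our urns interact through an estimator, and colors die out at every positive exponent.

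**Learning from Self-Generated Data.** Performative prediction (Perdomo et al., 2020) and misspecified learning (Esponda, Pouzo and Yamamoto, 2021) study estimates that alter their own data. The latter work assumes a compact parameter space, whereas our estimates diverge. Barzilai and Shamir (2025) prove consistency of iterated maximum likelihood under local regularity, and construct nonsmooth families in which it collapses. Wei et al. (2026) obtain lock-in under purely synthetic curation, and Narang et al. (2026) obtain traps when users choose among learners. In our setting, the model is smooth and correctly specified, and the feedback is arbitrarily weak.

**Degenerate Fits.** Separation makes logistic estimates infinite (Albert and Anderson, 1984). Best low-rank approximations can fail to exist for tensors (de Silva and Lim, 2008) and for matrices with missing entries (Gillis and Glineur, 2011). The degeneracy below is of the same kind. It arises from the shared positions that Zhu et al. (2026) adopt from Fan et al. (2024), and we show that feedback makes it self-sustaining.

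**Tools.** Our Lyapunov function has the alternating-minimization form of Csiszár and Tusnády (1984). The link between geometric-mean updates and divergence minimization appears in Minka (2005). The two-stage fit is an instance of modularization (Liu, Bayarri and Berger, 2009).

## 3 Methodology

### 3.1 Network Data and the Joint Fit

There are $n$ workers, $m\ge2$ task types and $d\ge1$ latent dimensions. A parameter $\Theta=(\alpha,\gamma,Z,W)$ determines collaboration rates and participation shares:
$$\theta_{i\ell}=\exp(\alpha_i+\alpha_\ell+z_i^\top z_\ell),\qquad \pi_{ij}=\frac{\exp(\gamma_j+z_i^\top w_j)}{\sum_{j'}\exp(\gamma_{j'}+z_i^\top w_{j'})}.$$
We fix a true parameter $\Theta^\star$ and write $a^\star=\theta(\Theta^\star)$ and $q=\pi(\Theta^\star)$.

Consecutive checkpoints are $N$ rounds apart. In each round, every worker performs one task, and a symmetric binary matrix of collaborations is recorded. The collaboration matrices are identically distributed with off-diagonal means $a^\star_{i\ell}$, and each is independent of the past. Let $a^{(t)}$ and $p^{(t)}$ be the cumulative collaboration and participation counts at checkpoint $t$, divided by $Nt$.

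Write $K(p\|\pi)=\sum_{i,j}p_{ij}\log(p_{ij}/\pi_{ij})$. For fixed $\lambda_Z,\lambda_W>0$, define:
$$\mathcal L(\Theta;a,p,\tau)=\Lambda_a(\Theta)+K(p\|\pi)+\tau\Big\{\lambda_Z\sum_i|z_i-\bar z|^2+\lambda_W\sum_j|w_j-\bar w|^2\Big\},\tag{1}$$
$$\Lambda_a(\Theta)=\sum_{i<\ell}\big\{\theta_{i\ell}-a^\star_{i\ell}-a_{i\ell}\log(\theta_{i\ell}/a^\star_{i\ell})\big\}.$$
The matrix $a^\star$ enters $\Lambda_a$ only through an additive constant. The *joint fit* $\widehat\Theta^{(t)}$ is any measurably chosen minimizer of (1) at $(a^{(t)},p^{(t)},1/(Nt))$. Up to scaling and constants, (1) is the penalized Poisson objective of Zhu et al. (2026) with the worker participation effects profiled out.

The system publishes $\widehat\pi^{(t)}=\pi(\widehat\Theta^{(t)})$. A minimizer exists once all counts are positive. At $t=0$, and whenever no minimizer exists, the system publishes uniform shares.

### 3.2 Feedback of the Fit

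In each round between checkpoints $t$ and $t+1$, worker $i$ performs task type $j$ with the probability proposed by Zhu et al. (2026):
$$\phi^{(t)}_{ij}=\frac{(\widehat\pi^{(t)}_{ij})^\omega e^{u_{ij}}}{\sum_{j'}(\widehat\pi^{(t)}_{ij'})^\omega e^{u_{ij'}}},\qquad 0<\omega<1.\tag{2}$$
Given the past, the choices are independent of one another and of the new collaborations.

We call the baseline preferences $u$ *correctly specified* if $u_{ij}=(1-\omega)\log q_{ij}$. Up to row constants, every preference matrix that is affine in the true positions has this form for a suitable $(\gamma^\star,W^\star)$. The matrix $q$ is then the interior fixed point found by Zhu et al. (2026).

### 3.3 Assumptions

**Assumption 1.** For a constant $R$, the quantities $|z_i^\star|$, $|w_j^\star|$, $|\gamma_j^\star|$ and $|\alpha_i^\star+\frac12\log n|$ are at most $R$. The empirical covariance of the $z_i^\star$ has smallest eigenvalue at least $1/R$.

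Under Assumption 1, each worker has a bounded expected number of collaborations per round. Fix a task type $k$, and define its true log-odds at position $z$:
$$f(z)=\gamma_k^\star+z^\top w_k^\star-\log\sum_{j\ne k}\exp(\gamma_j^\star+z^\top w_j^\star).$$
Label $d+1$ of the workers by $T=\{0,1,\dots,d\}$, and let $S$ contain all the others. We call workers $1,\dots,d$ the *base*.

**Assumption 2.** The true positions of the base span a hyperplane, and all other workers lie strictly on one side of it. Let $\nu^\star$ be the unit normal toward that side, and let $\sigma$ be the distance from $z_0^\star$ to the hyperplane. For a constant $\delta>0$:

(a) We have $\sigma\sqrt n\le\delta$, and the true positions of $T$ have diameter at most $\delta$.

(b) After any displacement of each position by at most $\sigma/\delta$, the base still spans a hyperplane, that hyperplane contains no worker of $S$, and the orthogonal projection of worker $0$ onto it lies in the convex hull of the base.

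(c) The gradient $\nabla f(z_0^\star)$ has length at least $1/R$, and its direction is within $\delta$ of $\nu^\star$.

Assumption 2 says that one worker sits just inside a small facet of the convex hull, at a place where suitability increases inward. For $d=1$, it asks that the two workers at the unsuited end be close, both relative to $n^{-1/2}$ and relative to the next gap. Corollary 1 verifies it for random positions when $d\ge2$.

## 4 Main Results

### 4.1 Lock-Out in a Correctly Specified Model

**Theorem 1.** *Fix $d$, $m$, $R$ and $\omega\in(0,1)$. There are $\delta>0$ and $n_0$, depending only on these quantities, with the following property. Suppose that Assumptions 1 and 2 hold, $n\ge n_0$, and $u$ is correctly specified. Then, for all $N$, $\lambda_Z$ and $\lambda_W$, both statements below hold on an event of positive probability under the joint fit.*

*(i) Every worker in $S$ is locked out of task type $k$, and every other observed share has a positive lower limit.*

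*(ii) We have $-\log\widehat\pi^{(t)}_{ik}\asymp t^{1/3}$ for $i\in S$, and the centered estimate of $w_k$ has length of order $t^{1/3}$.*

The ridge penalty thus sets the speed of divergence but does not prevent it. The constant $\delta$ does not depend on $n$, which allows us to apply Theorem 1 to large random populations.

**Corollary 1.** *Let $d\ge2$ and $\omega\in(0,1)$. Fix any $\gamma^\star$ and $W^\star$ such that the $w_j^\star$ are not all equal. Draw the $z_i^\star$ independently from a density on the unit ball that is bounded away from zero and infinity. Let $\alpha_i^\star+\frac12\log n$ be uniformly bounded, and let $u$ be correctly specified. With probability tending to one as $n\to\infty$, the positions are such that the conclusion of Theorem 1 holds for each task type $k$, with its own set $T$. The $d+1$ workers in $T$ lie within $o(1)$ of a point where $f$ attains its minimum over the ball.*

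Replacing fitted shares by observed shares predicts that each worker $i$ settles at the share $q_{ik}$. Corollary 1 shows that the fitted system can instead leave the task type to a few of the least suited workers and exclude the best suited ones.

### 4.2 A Sharp Threshold for Rare Task Types

Theorem 1 does not say that lock-out is likely. We next let task type $k$ be a specialty of $T$ that the other workers perform rarely:
$$u_{ij}=\log q_{ij}+\mathbf 1\{i\in S,\ j=k\}\log\rho.\tag{3}$$
Lemma A.3, applied with $\zeta=\infty$, defines positive constants $\chi$ and $h_i$, $i\in S$, through a constrained fit in which $T$ lies on one hyperplane. Here $h_i$ is the fitted distance from worker $i$ to that hyperplane, and $\chi$ is a rescaled Lagrange multiplier. These constants do not depend on $\rho$, $\omega$, $N$ or the penalty. Define:
$$\omega_c(\rho)=\Big\{\frac\rho\chi\,\max_{y>0}\;y^2\sum_{i\in S}e^{f(z_i^\star)}h_ie^{-yh_i}\Big\}^{1/2}.\tag{4}$$

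**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, with $\delta$ and $1/n$ small enough in terms of $d$, $m$ and $R$. Let $u$ be given by (3). For each $\varepsilon\in(0,1)$ there is $\eta_0>0$ such that, for all fixed $\rho,\omega\in(0,\eta_0]$, the joint fit satisfies the following as $N\to\infty$.*

*(i) If $\omega\ge(1+\varepsilon)\omega_c(\rho)$, the probability that every worker in $S$ is locked out of $k$ tends to one.*

*(ii) If $\omega\le(1-\varepsilon)\omega_c(\rho)$, the probability that every observed share has a positive lower limit tends to one.*

In case (i), the first checkpoint estimates every baseline share accurately, and lock-out follows nevertheless. More data per checkpoint make it nearly certain.

### 4.3 A Two-Stage Fit

The *two-stage fit* first computes positions $\widehat Z^{(t)}$ from the collaboration network. It then minimizes $K(p^{(t)}\|\pi)$ over $(\gamma,W)$ with these positions held fixed. We require only that $\widehat Z^{(t)}\to Z^\star$ almost surely, up to rigid motions. Under Assumption 1 and for $n\ge n_0$, Lemma A.1 gives this property for the ridge-penalized minimizer of $\Lambda_{a^{(t)}}$.

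**Theorem 3.** *Let $n>d$. For Lebesgue-almost every $Z^\star$, every $u$ and every $\omega\in(0,1)$, all observed shares have positive lower limits almost surely under the two-stage fit. If $u$ is correctly specified, then $p^{(t)}\to q$ and $\widehat\pi^{(t)}\to q$ almost surely.*

Theorems 1 and 3 concern the same model and the same choice rule. Lock-out therefore comes from the joint fit, which lets the participation counts move the positions.

## 5 Discussion

Sharing positions between the two networks lets each network inform the other. Under feedback, it also lowers the critical reliance from one to zero. The two-stage fit restores the range $\omega<1$, with global convergence in place of local stability.

Our results have limits. Theorem 1 gives no useful lower bound on the probability of lock-out, which we expect to be very small for large $n$, and $\eta_0$ in Theorem 2 depends on the configuration. We analyze the global minimizer of (1), whereas AgentCue computes a warm-started local one. We do not treat the radius-constrained estimator in the error bounds of Zhu et al. (2026), and our results do not contradict those bounds. Finally, we hold preferences fixed and collaborations exogenous. A natural extension would let the summary steer collaborations as well.

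## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

Barzilai, D. and Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.

Couzinié, Y. and Hirsch, C. (2021). Weakly reinforced Pólya urns on countable networks. arXiv:2010.03347.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 205–237.

Davis, B. (1990). Reinforced random walk. *Probab. Theory Related Fields* 84, 203–229.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30, 1084–1127.

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. arXiv:1904.08551.

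Fan, X., Fang, K., Pu, D. and Qin, R. (2024). Generalized latent space model for one-mode networks with awareness of two-mode networks. *Comput. Statist. Data Anal.* 193, 107915.

Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.* 1, 910–925.

Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32, 1149–1165.

Hill, B. M., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Ann. Probab.* 8, 214–226.

Laruelle, S. and Pagès, G. (2019). Nonlinear randomized urn models: A stochastic approximation viewpoint. arXiv:1311.7367.

Liu, F., Bayarri, M. J. and Berger, J. O. (2009). Modularization in Bayesian analysis, with emphasis on analysis of computer models. *Bayesian Anal.* 4, 119–150.

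Minka, T. (2005). Divergence measures and message passing. Microsoft Research report MSR-TR-2005-173.

Narang, A., Dean, S., Ratliff, L. J. and Fazel, M. (2026). Dynamics of learning under user choice: Overspecialization and peer-model probing. arXiv:2602.23565.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *ICML*, 7599–7609.

Qin, S. (2026). Homogenization of weakly reinforced Pólya urns on countable networks. arXiv:2610.11780.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 964–973.

Wei, X., Xie, T., Zhu, D. and Zhang, X. (2026). Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415.

Zhu, G., Chen, X., Zhang, K., Zhang, S., Zhang, Z. and Zhou, D. (2026). AgentCue: Statistical summaries for guiding decentralized multi-agent self-organization. arXiv:2610.16621.

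---

## Supplementary A: Theoretical Development

Section A.1 fixes notation. Section A.2 constructs the locked state and describes the joint fit near it. Sections A.3–A.6 prove the main results.

### A.1 Notation

The objective (1) is unchanged by a rigid motion of the positions, with compensating changes of the other parameters. It is also unchanged when one vector is added to every $(\gamma_j,w_j)$. Fix $j_0\ne k$ and always take $(\gamma_{j_0},w_{j_0})=0$. We may take $Z^\star$ centered, at the price of enlarging $R$.

A parameter is *normalized* if $Z$ is centered and no orthogonal transformation brings it closer to $Z^\star$. Let $\vartheta$ collect all parameters except $(\gamma_k,w_k)$. Normalized values of $\vartheta$ lie in the linear space $\mathcal V$ on which $Z$ is centered and $Z^{\star\top}Z$ is symmetric. All points of $\mathcal V$ near $\vartheta^\star$ are normalized. We use the Euclidean norm for $a$ and $p$, and the following norm for $\vartheta$:
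$$\|\vartheta\|^2=|\alpha|^2+\|Z\|_F^2+n\sum_{j\ne k}(\gamma_j^2+|w_j|^2).$$

Set $v(z)=\gamma_k+z^\top w_k$ and $\psi(z)=\log\sum_{j\ne k}\exp(\gamma_j+z^\top w_j)$, so that $\operatorname{logit}\pi_{ik}=v(z_i)-\psi(z_i)$. Let $p_i'$ be row $i$ of $p$ conditioned on $j\ne k$, and let $\mathrm{kl}$ be the binary Kullback–Leibler divergence. The chain rule gives:
$$\Lambda_{a^\star}+K(p\|\pi)=Q_p(\vartheta)+\sum_i\mathrm{kl}(p_{ik},\pi_{ik}),\qquad Q_p(\vartheta)=\Lambda_{a^\star}+\sum_i(1-p_{ik})K(p_i'\|\pi_i').\tag{A.1}$$
Let $\mathcal P_0$ be the set of share matrices that vanish on $S\times\{k\}$. Let $p^\flat\in\mathcal P_0$ be obtained from $p$ by deleting these entries and renormalizing the rows.

In Section A.2, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$, $m$, $R$ and the parameter $\zeta$ introduced there, unless stated otherwise. We choose $\delta$ and $1/n_0$ small after these constants. In Sections A.3, A.5 and A.6, constants may depend on the whole configuration.

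We use the conditional Borel–Cantelli lemma in the following form (Freedman, 1973). For uniformly bounded, nonnegative, adapted variables, the sum is almost surely finite where the sum of the conditional means is finite. Elsewhere, the ratio of the two partial sums tends to one almost surely.

### A.2 Supporting Lemmas and Proofs

The first lemma adapts the parameter recovery lemma of Zhu et al. (2026) and removes its radius constraint.

**Lemma A.1.** *Let $\vartheta$ be normalized, let $p\in\mathcal P_0$, and suppose that $\mathcal E^2=|p-q^\flat|^2+Q_p(\vartheta)\le c/n$. Then $\|\vartheta-\vartheta^\star\|\le C\mathcal E$. The bound on $(\alpha,Z)$ uses only $\Lambda_{a^\star}\le\mathcal E^2$.*

*Proof.* Put $D_{i\ell}=\log(\theta_{i\ell}/a^\star_{i\ell})$. Then $\Lambda_{a^\star}=\sum_{i<\ell}a^\star_{i\ell}(e^{D_{i\ell}}-1-D_{i\ell})$ with $a^\star_{i\ell}\asymp1/n$. Hence all off-diagonal $|D_{i\ell}|$ are small, and $\sum_{i<\ell}D_{i\ell}^2\le Cn\mathcal E^2$.

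We first bound the positions. Fix two workers $i,i'$ and let $x=z_i-z_{i'}$. Removing a bounded number of workers leaves a covariance of at least $1/(2R)$. A greedy choice therefore gives two disjoint sets of $d+1$ other workers whose true simplices have volume at least $c$. Let $X_1$ and $X_2$ be the $d\times d$ matrices whose rows are the edge vectors from one vertex of each simplex, computed from $Z$.

Each entry of $X_1x$, $X_2x$ and $X_1X_2^\top$ is an alternating sum of four off-diagonal values of $\log\theta$, so it is close to its true value. Consequently:
$$|x|^2=(X_2x)^\top(X_1X_2^\top)^{-1}X_1x\le C.$$
Centering gives $|z_i|\le C$ for all $i$.

Let $\Delta$ denote differences from the truth. Complete $D$ as $\Delta\alpha\mathbf 1^\top+\mathbf 1\Delta\alpha^\top+ZZ^\top-Z^\star Z^{\star\top}$. Lemma 5.4 of Tu et al. (2016) states that, under optimal alignment:
$$\|ZZ^\top-Z^\star Z^{\star\top}\|_F^2\ge2(\sqrt2-1)\lambda_{\min}(Z^{\star\top}Z^\star)\|\Delta Z\|_F^2.$$
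By centering, the terms in $\Delta\alpha$ are orthogonal to the Gram difference. Thus $\|D\|_F^2\ge cn(|\Delta\alpha|^2+\|\Delta Z\|_F^2)$. The diagonal contributes at most $C(|\Delta\alpha|^2+\|\Delta Z\|_F^2)$. For $n\ge n_0$, we obtain $|\Delta\alpha|^2+\|\Delta Z\|_F^2\le C\mathcal E^2$.

Pinsker's inequality gives $\sum_i|\pi_i'-q_i'|^2\le C\mathcal E^2$. The entries of $q$ are bounded below, so taking log-ratios against $j_0$ yields:
$$\sum_i\sum_{j\ne k}\big(\Delta\gamma_j+z_i^\top\Delta w_j+\Delta z_i^\top w_j^\star\big)^2\le C\mathcal E^2.$$
Since $Z$ is centered and $\lambda_{\min}(Z^\top Z)\ge cn$, the bound on the task parameters follows. ∎

Suppose now that $\|\vartheta-\vartheta^\star\|\le\sigma/(2\delta)$. By Assumption 2(b) and continuity, the base spans a hyperplane with all of $S$ strictly on one side. Let $\nu$ be the unit normal toward that side, and let $h(z)$ be the signed height above the hyperplane. Let $b_1(z),\dots,b_d(z)$ be the barycentric coordinates of the projection of $z$ onto it. With $v_\ell=v(z_\ell)$, define:
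$$s=-h(z_0),\qquad L=-\nu^\top w_k,\qquad g=v_0-\sum_{\ell=1}^db_\ell(z_0)v_\ell.$$
At the truth $s=-\sigma$, and $s>0$ means that worker $0$ has crossed the base. Since $v$ is affine:
$$v(z)=\sum_{\ell=1}^db_\ell(z)v_\ell-Lh(z),\qquad g=Ls.\tag{A.2}$$

**Lemma A.2.** *If $\|\vartheta-\vartheta^\star\|\le\sigma/(2\delta)$, then $|\nabla b_\ell|\le C\delta/\sigma$, $\nabla_{z_0}s=-\nu$ and $\|\nabla^2s\|\le C\delta/\sigma$. Suppose in addition that $\|\vartheta-\vartheta^\star\|=O(\sigma)$. For any numbers $v_0,\dots,v_d$, put $e_\ell=v_\ell-\psi(z_\ell)-f(z_\ell^\star)$. Then:*
$$v_\ell=v^\star(z_\ell)+e_\ell+O(\sigma),\qquad g=\sigma|\nabla f(z_0^\star)|+O\big(\delta\sigma+|s|+\max_\ell|e_\ell|\big).\tag{A.3}$$

*Proof.* For $d\ge2$, every altitude of the base simplex is at least $\sigma/(2\delta)$. Otherwise one further displacement would violate Assumption 2(b). The length $|\nabla b_\ell|$ is the reciprocal of an altitude, and it is zero for $d=1$.

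Abbreviate $b_\ell=b_\ell(z_0)\in[0,1]$, and let a dot denote a directional derivative. Put $y=\dot z_0-\sum_\ell b_\ell\dot z_\ell$. Differentiating $\nu^\top(z_\ell-z_1)=0$ and $z_0=\sum_\ell b_\ell z_\ell-s\nu$ gives:
$$\dot s=-\nu^\top y,\qquad \dot\nu=-\sum_{\ell=1}^d(\nu^\top\dot z_\ell)\nabla b_\ell,\qquad \dot b_\ell=\nabla b_\ell^\top(y+s\dot\nu).$$
The first identity gives $\nabla_{z_0}s=-\nu$ and $|s|\le C\sigma/\delta$. The other two then give the Hessian bound.

For (A.3), use $\psi^\star=v^\star-f$ to write:
$$v_\ell=e_\ell+v^\star(z_\ell)+(\psi-\psi^\star)(z_\ell)+\{f(z_\ell^\star)-f(z_\ell)\}.$$
The first claim follows. For the second, apply the contrast $(1,-b_1,\dots,-b_d)$ to each term. The first two terms give $O(\max|e_\ell|+|s|)$. The third gives $O(\delta\sigma)$, because $\psi-\psi^\star$ has local Lipschitz constant $O(\sigma)$ and the positions of $T$ have diameter $O(\delta)$.

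By Assumption 2(c), the last term equals $|\nabla f(z_0^\star)|\,\nu^{\star\top}(z_\ell^\star-z_\ell)+O(\delta\sigma)$. The contrast of $\nu^{\star\top}z_\ell^\star$ is $\sigma$, and the contrast of $\nu^{\star\top}z_\ell$ is $O(|s|)$. ∎

For $\zeta\in(0,\infty]$, define:
$$G(p,\vartheta)=\zeta K(p\|q^\flat)+Q_p(\vartheta),\qquad \mathcal C=\{\vartheta\in\mathcal V:\ \|\vartheta-\vartheta^\star\|\le\sigma/(2\delta),\ s\ge0\}.$$
For $\zeta=\infty$, we fix $p=q^\flat$ and drop the first term.

**Lemma A.3.** *The function $G$ has a unique minimizer $(p^\dagger,\vartheta^\dagger)$ on $\mathcal P_0\times\mathcal C$. It lies within $C\sigma$ of $(q^\flat,\vartheta^\star)$, and its value is at most $C\sigma^2$. At the minimizer:*
$$s=0,\qquad \kappa:=-\nu^\top\nabla_{z_0}Q_{p^\dagger}>0,\qquad \operatorname{logit}p^\dagger_{\ell k}=f(z_\ell^\star)+O(\sigma^2)\quad(\ell\in T).$$
*The numbers $v_\ell^\dagger=\operatorname{logit}p^\dagger_{\ell k}+\psi^\dagger(z_\ell^\dagger)$ have contrast $g^\dagger>0$. We set $\chi=\kappa g^\dagger>0$ and $h_i=h^\dagger(z_i^\dagger)>0$ for $i\in S$.*

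*Proof.* The function $G$ is nonnegative and vanishes at $(q^\flat,\vartheta^\star)$. Its second and third derivatives are at most $C$ on a ball of radius $c$ about this point. To see this, note that each collaboration term is $O(1/n)$ times a smooth function of the coordinates of two workers. Each participation term is a smooth function of the coordinates of one worker and of the task parameters, which have weight $n$ in the norm.

Lemma A.1 and Pinsker's inequality give quadratic growth of $G$ along $\mathcal P_0\times\mathcal V$. The Hessian along this set is therefore at least $c$ at $(q^\flat,\vartheta^\star)$, and hence on a ball of fixed radius. That radius exceeds $\sigma/\delta$, because $\sigma/\delta\le n^{-1/2}$.

By Lemma A.1, normalizing a parameter within $O(\sigma)$ of $\vartheta^\star$ leaves it within $O(\sigma)$. Normalizing also preserves $G$ and $s$. We may therefore use unnormalized competitors. Moving $z_0^\star$ onto the base hyperplane gives a feasible point with $G\le C\sigma^2$. Minimizers exist by compactness, and Lemma A.1 places all of them within $C\sigma$ of $(q^\flat,\vartheta^\star)$.

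Only the constraint $s\ge0$ can be active at a minimizer. Thus $\nabla G=\kappa\nabla s$ with $\kappa\ge0$ and $\kappa s=0$. The $z_0$ component identifies $\kappa$ and gives $\kappa\le C\sigma$. If $\kappa=0$, strict convexity would make the minimizer equal to $(q^\flat,\vartheta^\star)$, where $s<0$. Hence $\kappa>0$ and $s=0$.

By Lemma A.2, the Hessian of $G-\kappa s$ is at least $c-C\delta>0$ on the ball of radius $\sigma/(2\delta)$. Our minimizer is a critical point of $G-\kappa s$, so it is the only minimizer of that function on the ball. Since $G\ge G-\kappa s$ at feasible points, uniqueness follows.

For $\zeta<\infty$ and $\ell\in T$, stationarity in $p_{\ell k}$ with $p_\ell'$ fixed reads:
$$\zeta\big\{\operatorname{logit}p_{\ell k}-f(z_\ell^\star)-K(p_\ell'\|q_\ell')\big\}=K(p_\ell'\|\pi_\ell').$$
Both divergences are $O(\sigma^2)$, which gives the claim on the log-odds. For $\zeta=\infty$, that claim is immediate. Finally, (A.3) gives $g^\dagger\ge\sigma/R-C\delta\sigma>0$. ∎

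**Lemma A.4.** *Fix the configuration, and let $(a,p,\tau)\to(a^\star,p^\dagger,0)$ through positive values. Put $Q^\dagger=Q_{p^\dagger}(\vartheta^\dagger)$ and $\lambda=2\lambda_W(1-1/m)$. The following hold uniformly over normalized minimizers of (1).*

*(a) We have $\min\mathcal L\to Q^\dagger$ and $\widehat\vartheta\to\vartheta^\dagger$, and eventually $\widehat\vartheta\in\mathcal C$. The fitted shares outside $S\times\{k\}$ stay bounded away from zero.*

*(b) We have $L\to\infty$, the vector $\widehat w_k+L\nu$ stays bounded, and $\log\widehat\pi_{ik}=-\{h_i+o(1)\}L$ for $i\in S$.*

*(c) The slope $L$ satisfies:*
$$L^2\Big(\sum_{i\in S}h_ip_{ik}+\lambda\tau L\Big)\longrightarrow\chi.\tag{A.4}$$

*Proof.* *Step 1: Upper bound.* Start from $\vartheta^\dagger$. For a large $L$, define $v$ by (A.2) with the base values $v_\ell^\dagger$, and move $z_0$ along the normal to height $-g^\dagger/L$. Then $v(z_0)=v_0^\dagger$. As $L\to\infty$, the shares on $S\times\{k\}$ vanish, and (A.1) at $p^\dagger$ tends to $Q^\dagger$. Fixing a large $L$ before passing to the limit in $(a,p,\tau)$ gives $\limsup\min\mathcal L\le Q^\dagger$.

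*Step 2: Localization.* The minimum is bounded above, so $\log\widehat\theta$, $\log\widehat\pi'$ and the fitted log-odds on $T$ stay bounded. In the corresponding terms, we may replace $(a,p)$ by $(a^\star,p^\dagger)$ at cost $o(1)$. For $i\in S$, we have $\mathrm{kl}(p_{ik},\widehat\pi_{ik})\ge\widehat\pi_{ik}-o(1)$. Hence:
$$Q_{p^\dagger}(\widehat\vartheta)+\sum_{\ell\in T}\mathrm{kl}(p^\dagger_{\ell k},\widehat\pi_{\ell k})+\sum_{i\in S}\widehat\pi_{ik}\le\min\mathcal L+o(1)\le Q^\dagger+o(1).\tag{A.5}$$
The right side is eventually at most $C\sigma^2$. Lemmas A.1 and A.3 then give $\|\widehat\vartheta-\vartheta^\star\|\le C\sigma$ and $|e_\ell|\le C\sigma$. They also give $v(z_i)\le2\log\sigma+C$ for $i\in S$.

*Step 3: Worker 0 has crossed the base.* By Lemma A.2, $v_\ell-v^\star(z_\ell)=O(\sigma)$ and $|b_\ell(z_i)|\le1+C\delta/\sigma$. The sum $\sum_\ell b_\ell(z_i)v^\star(z_\ell)$ is the value of $v^\star$ at the projection of $z_i$, which is bounded. Thus (A.2) gives $v(z_i)=O(1)-Lh(z_i)$. Since $0<h(z_i)\le C$ on $S$, we obtain $L\ge c\log(1/\sigma)$. Equation (A.3) gives $|g|\le C\sigma$, so:
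$$|s|=|g|/L\le C\sigma/\log(1/\sigma).$$
Moving $z_0$ onto the base hyperplane gives a feasible point and changes $Q_{p^\dagger}$ by at most $C\sigma|s|$. Therefore $Q_{p^\dagger}(\widehat\vartheta)\ge Q^\dagger-C\sigma^2/\log(1/\sigma)$. Substituting into (A.5) improves the bound on $|e_\ell|$ to $C\sigma/\sqrt{\log(1/\sigma)}$. Since $\sigma\le\delta$ is small, (A.3) now gives $g>0$. Hence $s=g/L>0$ and $\widehat\vartheta\in\mathcal C$.

*Step 4: Convergence.* We now have $Q_{p^\dagger}(\widehat\vartheta)\ge Q^\dagger$. By (A.5) and the uniqueness in Lemma A.3, $\min\mathcal L\to Q^\dagger$, $\widehat\vartheta\to\vartheta^\dagger$ and $v_\ell\to v_\ell^\dagger$. This proves (a). It also gives $g\to g^\dagger$ and $s\to0$, so $L=g/s\to\infty$. Part (b) follows from (A.2).

*Step 5: The balance equation.* Vary $L$ while keeping $v_0,\dots,v_d$ fixed, with $z_0$ at height $-g/L$ above its fixed projection. Keep the other components of $\vartheta$ fixed. The position $z_0$ has velocity $g\nu/L^2$, and the derivative of (1) has four contributions.

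- The collaboration and conditional-share terms give $-\{\chi+o(1)\}/L^2$.
- The binary terms of $T$ give $o(L^{-2})$, because only $\psi(z_0)$ varies and $\widehat\pi_{0k}-p_{0k}\to0$.
- The binary terms of $S$ give $\sum_{i\in S}(p_{ik}-\widehat\pi_{ik})h(z_i)$, where $\widehat\pi_{ik}=o(L^{-2})$ by (b).
- The penalty gives $\{1+o(1)\}\lambda\tau L$.

The derivative vanishes at a minimizer, which proves (A.4). ∎

### A.3 Proof of Theorem 1

Take $\zeta=(1-\omega)/\omega$, and write $r=\sum_{i\in S}p_{ik}$. Fix a small $\eta>0$. We work at large checkpoints $t$ at which all counts are positive and:
$$|p^{(t)}-p^\dagger|\le2\eta,\qquad |a^{(t)}-a^\star|\le2t^{-1/4}.\tag{A.6}$$
There $r\ge\tau=1/(Nt)$, so Lemma A.4 gives:
$$L\ge cr^{-1/3},\qquad -\log\widehat\pi_{ik}\ge cr^{-1/3}\quad(i\in S).\tag{A.7}$$
Define the Lyapunov function:
$$V_t=\zeta\{K(p^{(t)}\|q)-K(q^\flat\|q)\}+\min_\Theta\mathcal L(\Theta;a^{(t)},p^{(t)},\tau)-G(p^\dagger,\vartheta^\dagger).$$
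On $\mathcal P_0$, we have $K(p\|q)-K(q^\flat\|q)=K(p\|q^\flat)$. Lemma A.4(a) thus shows that $V_t\to0$ as $(a^{(t)},p^{(t)},\tau)\to(a^\star,p^\dagger,0)$.

*Step 1: A barrier.* Use (A.1), and drop the penalty and the binary terms of $T$. Replacing $a^{(t)}$ by $a^\star$ costs $O(t^{-1/4})$. Replacing $p$ by $p^\flat$ in $K(p\|q)$ and $Q_p$ costs $O\{r\log(1/r)\}$. By (A.7), the binary terms of $S$ sum to at least $cr^{2/3}-Cr\log(1/r)$. For small $\eta$, and because $\widehat\vartheta\in\mathcal C$:
$$V_t\ge U(p^{(t)})-Ct^{-1/4},\qquad U(p)=\min_{\vartheta\in\mathcal C}G(p^\flat,\vartheta)-G(p^\dagger,\vartheta^\dagger)+cr^{2/3}.\tag{A.8}$$
The function $U$ is continuous. By Lemma A.3, it is positive except at $p^\dagger$. Its minimum $U_0$ over $\eta\le|p-p^\dagger|\le2\eta$ is therefore positive.

*Step 2: The drift.* By (2), $\phi_{ij}^{(t)}$ is proportional to $q_{ij}^{1-\omega}(\widehat\pi^{(t)}_{ij})^\omega$ within each row. Hence $\zeta K(p\|q)+K(p\|\widehat\pi^{(t)})-\omega^{-1}K(p\|\phi^{(t)})$ does not depend on $p$. Evaluate the next objective at $\widehat\Theta^{(t)}$. Since $\tau$ decreases:
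$$V_{t+1}-V_t\le\omega^{-1}\{K(p^{(t+1)}\|\phi^{(t)})-K(p^{(t)}\|\phi^{(t)})\}+(\Lambda_{a^{(t+1)}}-\Lambda_{a^{(t)}})(\widehat\Theta^{(t)}).$$
The function $\Lambda_a$ is affine in $a$ with bounded coefficients. The increment of $a^{(t)}$ has conditional mean $(a^\star-a^{(t)})/(t+1)$. The last term thus has conditional mean $O(t^{-5/4})$.

Consider one entry, with share $p$, choice probability $\phi$ and increment $\Delta$. Then $\Delta$ has conditional mean $(\phi-p)/(t+1)$ and second moment at most $(\phi+p^2)/(t+1)^2$. The inequality $\log(1+x)\le x$ gives:
$$(p+\Delta)\log\frac{p+\Delta}\phi\le p\log\frac p\phi+\Delta\Big(1+\log\frac p\phi\Big)+\frac{\Delta^2}p.$$
The increments sum to zero within each row. The entry therefore contributes at most the following amount to the mean change of $K$:
$$-\frac{(\phi-p)\log(\phi/p)}{t+1}+\frac{\phi/p+1}{(t+1)^2}.$$
If $\phi/p\le\sqrt t$, this amount is at most $2t^{-3/2}$. Otherwise the first term is at most $-\phi\log t/\{4(t+1)\}$, and $p\ge1/(Nt)$ bounds the second by $2N\phi/(t+1)$. The sum is then negative for large $t$. In all, the conditional mean of $V_{t+1}-V_t$ is at most $Ct^{-5/4}$.

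*Step 3: Confinement.* Choose a large $t_0$ and a positive count matrix whose shares are within $C/t_0$ of $p^\dagger$. All choice probabilities are positive. With positive probability, checkpoint $t_0$ therefore has this count matrix and satisfies $|a^{(t_0)}-a^\star|\le t_0^{-1/4}/2$. Condition on such a history.

Stop at the first $t$ with $|p^{(t)}-p^\dagger|>\eta$ or $|a^{(t)}-a^\star|>t^{-1/4}$. The increments are $O(1/t)$, so (A.6) still holds at that time. By Steps 1 and 2, for a large $C'$, the stopped process $V_t+C't^{-1/4}$ is a nonnegative supermartingale that dominates $U(p^{(t)})$. Its initial value tends to zero as $t_0\to\infty$.

The maximal inequality bounds the probability of the first kind of exit by $o(1)/U_0$. Hoeffding's inequality bounds the probability of the second kind by $C\sum_{t\ge t_0}e^{-c\sqrt t}$. For large $t_0$, the process therefore never stops with positive probability.

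*Step 4: Finitely many visits.* Before stopping, (2) and (A.7) give, for small $\eta$:
$$\sum_{i\in S}\phi_{ik}\le C\exp(-c\omega r^{-1/3})\le r^2\le r/4.$$
The count $Ntr_t$ thus grows in conditional mean by a factor of at most $1+1/(4t)$ per checkpoint. Dividing the stopped count by the product of these factors gives a nonnegative supermartingale. Hence $r_t=O(t^{-3/4})$ almost surely on the event of no stopping. Then $\sum_tr_t^2<\infty$, and the conditional Borel–Cantelli lemma gives lock-out. The other shares stay within $\eta$ of the positive entries of $p^\dagger$, which proves (i).

After the last visit, $r_t\asymp\tau\asymp1/t$. Equation (A.4) gives $L\asymp t^{1/3}$, and Lemma A.4(b) proves (ii). ∎

### A.4 Proof of Corollary 1

Assumption 1 holds with probability tending to one for a large fixed $R$. It suffices to verify Assumption 2 for one task type $k$ and any fixed $\delta$.

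The function $f$ is concave, and it is nonconstant on the ball because the $w_j^\star$ are not all equal. Let $x_0$ minimize $f$ over the ball. A critical point of a concave function is a maximum, so $\nabla f(x_0)\ne0$. Hence $|x_0|=1$, and $\nabla f(x_0)$ is a positive multiple of $-x_0$.

Put $\epsilon=n^{-1/(d+1)}$ and $\sigma_n=n^{-3/4}$. Since $d\ge2$, we have $\sigma_n=o(\epsilon^2)$. For a unit vector $x$, use coordinates $z=(1-\epsilon^2y)x+\epsilon\xi$ with $\xi\perp x$. Points of the ball satisfy $|\xi|^2\le2y$. Let $\xi_1,\dots,\xi_d$ be the vertices of a regular simplex inscribed in the unit sphere of $x^\perp$.

For a small fixed $\eta$, call the cap $\{y\le4\}$ *good* if it contains exactly $d+1$ workers, placed as follows. One worker lies within $\eta$ of each point $(\xi,y)=(\xi_\ell,1)$, and these workers form the base. The last worker has $|\xi|\le\eta$ and lies on the inner side of the base hyperplane, at a distance between $\sigma_n$ and $2\sigma_n$.

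A good cap with $|x-x_0|\le1/\log n$ satisfies Assumption 2 for large $n$. Part (a) is immediate. A displacement of size $2\sigma_n/\delta$ changes $(\xi,y)$ by $o(1)$. Before or after such a displacement, the base hyperplane is $y=y_0+\beta^\top\xi$ with $|y_0-1|+|\beta|\le C\eta$. Every worker outside the cap satisfies:
$$y-y_0-\beta^\top\xi\ge y-1-C\eta(1+\sqrt{2y})-o(1)>0.$$
The normal is within $O(\epsilon)$ of $-x$, and the projection of worker $0$ has $|\xi|\le2\eta$. These facts prove (b). Since $z_0^\star\to x_0$ and $\nu^\star\to-x_0$, they also prove (c).

There are at least $c(\epsilon\log n)^{-(d-1)}$ disjoint caps with $|x-x_0|\le1/\log n$. Each cap has probability mass $O(1/n)$, and it is good with probability of order $\sigma_n/\epsilon^2$. The expected number of good caps is therefore at least $cn\sigma_n/(\log n)^{d-1}$, which diverges.

For two disjoint caps with masses $\mu$ and $\mu'$, the multinomial formula bounds the ratio of the joint probability of being good to the product of the two probabilities by:
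$$\frac{(1-\mu-\mu')^{n-2d-2}}{\{(1-\mu)(1-\mu')\}^{n-d-1}}\le1+O(1/n).$$
By Chebyshev's inequality, a good cap exists with probability tending to one. ∎

### A.5 Proof of Theorem 2

Take $\zeta=\infty$, so that $p^\dagger=q^\flat$. Define:
$$x=\sum_{i\in S}h_ip_{ik},\qquad \varphi=\sum_{i\in S}h_i\phi_{ik},\qquad \Phi(y)=\sum_{i\in S}e^{f(z_i^\star)}h_ie^{-yh_i}.$$
Let $y_\star$ maximize $y^2\Phi(y)$. Then (4) reads $\rho y_\star^2\Phi(y_\star)=\chi\omega_c^2$.

*Step 1: Confinement.* Near $(a^\star,q^\flat,0)$, Lemma A.4(a) gives $\widehat\pi_{ij}^{\,\omega}=1+O(\omega)$ outside $S\times\{k\}$. By (2) and (3):
$$|\phi-q^\flat|\le C(\omega+\rho),\qquad \phi_{ik}=\{1+O(\omega+\rho)\}\rho\,e^{f(z_i^\star)}\widehat\pi_{ik}^{\,\omega}\quad(i\in S).$$
Both estimates also hold for the uniform shares at $t=0$. Fix a tolerance $\iota$ that is small in terms of $\varepsilon$. By Lemma A.4, we can choose $\eta$, and then $\eta_0$, with the following property. Whenever $|a-a^\star|$, $|p-q^\flat|$ and $\tau$ are at most $\eta$, we have $|\phi-q^\flat|\le\eta/2$ and:
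$$(1-\iota)\rho\,\Phi\{(1+\iota)\omega L\}\le\varphi\le(1+\iota)\rho\,\Phi\{(1-\iota)\omega L\},\qquad |L^2(x+\lambda\tau L)-\chi|\le\iota\chi.\tag{A.9}$$

Fix $\eta'\le\eta/2$, small in terms of $\omega$, $\rho$ and $\varepsilon$. Consider the event that, for all $t\ge1$:
$$|a^{(t)}-a^\star|\le\eta',\qquad \Big|p^{(t)}-\frac1t\sum_{t'=0}^{t-1}\phi^{(t')}\Big|\le\eta'.\tag{A.10}$$
By Azuma's inequality, this event has probability at least $1-C\sum_te^{-cNt\eta'^2}$, which tends to one. On it, all counts are positive from $t=1$ on. For large $N$, induction shows that the process never leaves the region where (A.9) holds.

*Step 2: Above the threshold.* If $\lambda\tau L^3\le\iota\chi$, then $\chi/L^2\le x/(1-2\iota)$, and (A.9) gives:
$$\varphi\le\frac{(1+\iota)\chi\omega_c^2}{(1-\iota)^2\omega^2L^2}\le\frac x{1+\varepsilon}.$$
Otherwise $L\ge c\tau^{-1/3}$, so $\varphi\le C\exp(-c\omega\tau^{-1/3})$. Positive counts give $x\ge c\tau$, so $\varphi\le x/(1+\varepsilon)$ again holds for large $N$.

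Until the process leaves the region, $Ntx_t$ thus grows in conditional mean by a factor of at most $1+1/\{(1+\varepsilon)t\}$. The supermartingale argument in Step 4 of Section A.3 gives $x_t=O(t^{-\varepsilon/(1+\varepsilon)})$ almost surely on (A.10). By (A.9), $L$ grows at least as a positive power of $t$. Hence $\sum_t\varphi_t<\infty$, and the conditional Borel–Cantelli lemma proves (i).

*Step 3: Below the threshold.* Put $x_\star=(1+\iota)^3\chi\omega^2/y_\star^2$. If $x\ge x_\star$, then (A.9) gives $(1+\iota)\omega L\le y_\star$. Since $\Phi$ decreases:
$$\varphi\ge(1-\iota)\chi\omega_c^2/y_\star^2\ge(1+\varepsilon)x_\star.$$
The same bound holds at $t=0$, where $\varphi\ge(1-\iota)\rho\Phi(0)$. For small $\eta'$, induction with (A.10) gives $x_t\ge x_\star$ for all $t\ge1$. Thus $L$ stays bounded, and all choice probabilities stay bounded away from zero. The martingale strong law proves (ii). ∎

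### A.6 Proof of Theorem 3

Let $\mathcal H(Z)$ be the space of matrices with entries $\beta_i+\gamma_j+z_i^\top w_j$. It is invariant under rigid motions, so we may assume that $\widehat Z^{(t)}\to Z^\star$. It is the range of a design matrix $X(Z)$ with polynomial entries.

Exclude the null set on which $Z^\star$ fails to span $\mathbb R^d$ affinely, or on which a minor of $X$ vanishes without vanishing identically. Every set of rows of $X(Z)$ then has constant rank near $Z^\star$, so its kernel varies continuously. Each $H\in\mathcal H(Z^\star)$ therefore extends to a continuous $H(Z)\in\mathcal H(Z)$ that vanishes wherever $H$ does.

The fit exists at all large $t$ almost surely. Otherwise uniform shares would be published infinitely often, and all counts would become positive.

*Step 1: The boundary repels.* Let $H\in\mathcal H(Z^\star)$ be nonnegative with nonempty support $E$, and put $x_t=\sum_Ep^{(t)}_{ij}$. The likelihood equations make $\widehat\pi^{(t)}-p^{(t)}$ orthogonal to $H(\widehat Z^{(t)})$. For large $t$, it follows that:
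$$\sum_E\widehat\pi^{(t)}_{ij}\asymp x_t,\qquad \sum_E\phi^{(t)}_{ij}\ge cx_t^\omega.$$
In particular $x_t>0$, and so $x_t\ge1/(Nt)$. The compensator $M_t=N\sum_{t'<t}\sum_E\phi^{(t')}_{ij}$ therefore diverges, and $Ntx_t/M_t\to1$.

Eventually $M_{t+1}-M_t\ge c(M_t/t)^\omega$ and $M_{t+1}\le2M_t$. By concavity, $M_{t+1}^{1-\omega}-M_t^{1-\omega}\ge ct^{-\omega}$. Summing gives $M_t\ge ct$, so $\liminf x_t>0$. This holds almost surely for all of the finitely many supports $E$.

*Step 2: The estimates stay bounded.* Put $\xi=(\gamma_j,w_j)_{j\ne j_0}$. Suppose that $\widehat\xi_t$ diverges along a subsequence, with limiting direction $(\gamma,W)$. Define:
$$H_{ij}=\max_{j'}(\gamma_{j'}+z_i^{\star\top}w_{j'})-(\gamma_j+z_i^{\star\top}w_j).$$
This matrix is nonnegative and lies in $\mathcal H(Z^\star)$. It is nonzero because $Z^\star$ spans $\mathbb R^d$ affinely. The fitted shares on its support tend to zero along the subsequence, which contradicts Step 1. Thus $\widehat\xi_t$ is bounded, all choice probabilities are bounded away from zero, and the first claim follows.

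*Step 3: Convergence.* Let $u$ be correctly specified. The function $\Psi(\xi)=\sum_i\log\sum_j\exp(\gamma_j+z_i^{\star\top}w_j)$ has a positive definite Hessian. Let $\mu_t$ collect the vectors $\sum_ip^{(t)}_{ij}(1,z_i^\star)$ for $j\ne j_0$. The likelihood equations and Step 2 give $\mu_t=\nabla\Psi(\widehat\xi_t)+o(1)$. Eventually $\mu_t=\nabla\Psi(\xi_t)$ for a bounded sequence $\xi_t=\widehat\xi_t+o(1)$.

The conditional mean of $(t+1)(\mu_{t+1}-\mu_t)$ is $F(\xi_t)+o(1)$, where:
$$F(\xi)=\nabla\Psi\{\xi^\star+\omega(\xi-\xi^\star)\}-\nabla\Psi(\xi).$$
Let $Y(\mu)=\sup_\xi\{(\xi-\xi^\star)^\top\mu-\Psi(\xi)+\Psi(\xi^\star)\}$. This function is smooth on the range of $\nabla\Psi$, is nonnegative, and vanishes only at $\nabla\Psi(\xi^\star)$. Its gradient at $\mu_t$ is $\xi_t-\xi^\star$. Taylor's formula gives:
$$Y(\mu_{t+1})=Y(\mu_t)+\frac{(\xi_t-\xi^\star)^\top F(\xi_t)+o(1)}{t+1}+\epsilon_t.$$
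Here $\epsilon_t$ is a martingale difference of size $O(1/t)$ plus a term $O(t^{-2})$, so $\sum_t\epsilon_t$ converges almost surely.

Strict convexity and $\omega<1$ give $(\xi-\xi^\star)^\top F(\xi)<0$ for $\xi\ne\xi^\star$. For each $y>0$, the drift is therefore eventually at most $-c_y/(t+1)$ whenever $Y(\mu_t)\ge y$. The sequence $Y(\mu_t)$ must fall below $y$ infinitely often. Since the tails of $\sum_t\epsilon_t$ vanish, it eventually stays below $2y$. Hence $\xi_t\to\xi^\star$, so $\widehat\pi^{(t)}\to q$ and $\phi^{(t)}\to q$. The martingale strong law gives $p^{(t)}\to q$. ∎
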